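# A SHORT CONVERGENCE PROOF FOR THE PERRY DESCENT CONJUGATE GRADIENT METHOD WITH RESTRICTED SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu proved that their Perry descent conjugate gradient method with restricted spectrum, run with parameters $c>1/4$, $\eta>0$ and a Wolfe line search, drives the gradient to zero whenever the objective is bounded below and has a Lipschitz gradient near the initial level set. We give a short, self-contained proof under the same hypotheses. The slope along the search direction is a quadratic form that is symmetric in the gradient and one auxiliary vector. A single completed square therefore gives both sufficient descent and a bound on the length of the direction, and no estimate of the iteration matrix is needed. The proof also gives an explicit bound on the sum of the squared gradient norms.

*Key words and phrases.* conjugate gradient method, descent property, Wolfe conditions, nonconvex optimization, global convergence.

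## 1. Introduction and the Method

Consider the minimization of a smooth function $f:R^n\to R$ by an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad d_1=-g_1, \tag{1}$$

where $g_k=\nabla f(x_k)$. We take $g_1\ne0$, and the iteration stops if some $g_k$ vanishes. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

Several conjugate gradient methods use directions of the form

$$d_{k+1}=-g_{k+1}+\frac{(y_k-\sigma_ks_k)^{\mathrm T}g_{k+1}}{s_k^{\mathrm T}y_k}\,s_k. \tag{2}$$

Known choices are $\sigma_k=0$ ([5], Hestenes and Stiefel, 1952), $\sigma_k=1$ ([11], Perry, 1978), a general positive constant ([2], Dai and Liao, 2001), and $\sigma_k=c\|y_k\|^2/(s_k^{\mathrm T}y_k)$ with $c>1/4$ ([3], [4], Hager and Zhang, 2005, 2006). Liu and Xu ([7], 2011) call the last choice PHZCG. They use the name PDCGs for (1)–(2) subject to

$$\sigma_k\,s_k^{\mathrm T}y_k\ge \frac a2\|y_k\|^2\quad\text{for a fixed } a>\frac12. \tag{3}$$

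To handle nonconvex functions, they fix $\eta>0$ and $c>1/4$, and replace the denominator $s_k^{\mathrm T}y_k$ by

$$\eta_k^s=\begin{cases}s_k^{\mathrm T}y_k,&\text{if }\|g_k\|^2\ge\eta\alpha_k\|d_k\|^2,\\ \|s_k\|^2,&\text{otherwise.}\end{cases} \tag{4}$$

Their direction, given by formulas (17)–(18) of [7], is

$$d_{k+1}=-g_{k+1}+\left(z_k^{\mathrm T}g_{k+1}-c\|z_k\|^2s_k^{\mathrm T}g_{k+1}\right)s_k,\qquad z_k=\frac{y_k}{\eta_k^s}. \tag{5}$$

The scheme (1), (4), (5) is denoted by RSPDCGs. The main theorem of [7], Theorem 3.5 there, says that RSPDCGs with Wolfe steps either stops or satisfies $\|g_k\|\to0$, provided that $f$ is bounded below and $\nabla f$ is Lipschitz near the initial level set.

The proof in [7] first establishes sufficient descent. It then writes $d_{k+1}=-P_{k+1}g_{k+1}$ and bounds the eigenvalues of $P_{k+1}^{\mathrm T}P_{k+1}$ through traces and determinants, separately for the two branches of (4). The resulting inequality $\|d_k\|\le C\|g_k\|$ is inserted into Zoutendijk's condition ([12], 1970).

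The same three stages are common elsewhere; a recent instance is [9] (Mohammad et al., 2026), and a related convergent family is studied in [8] (Liu and Huang, 2014). The most elementary version we know for directions of this type is that of [3] for strongly convex functions, where $C$ comes from estimating the direction term by term. That estimate can also be adapted to (5). In either form, descent and length require two separate calculations.

Here one calculation gives both. We compare $\|d_k\|^2$ with $-g_k^{\mathrm T}d_k$ instead of $\|g_k\|^2$. This is the comparison that the Wolfe conditions call for, and it follows from the descent identity by exchanging two vectors.

We have not found this use of symmetry in earlier work. The other ingredients are known, and are proved again below:

- The descent constant $1-1/(4c)$ is due to Hager and Zhang [3], [4]. For its extension to an arbitrary vector $z_k$, see [1] (Dai, 2011) and the survey [10] (Narushima and Yabe, 2014). A proof by completing a square appears, for example, in [6] (Li et al., 2022).
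- The lower bound (14) on $\eta_k^s$ is from [7].
- The passage from the Wolfe conditions to a lower bound on the step is the classical calculation behind Zoutendijk's condition.

Section 2 contains the identity. Section 3 proves convergence, and Section 4 compares the constants with those of the earlier arguments. The whole proof of the main theorem consists of Proposition 2.1, Lemma 3.1 and Theorem 3.4. Subsection 3.1 recovers the results of [7] for uniformly convex functions and is not needed for it.

## 2. Descent Property and Length of the Direction

The following statement is purely algebraic, so it does not depend on the line search.

**Proposition 2.1.** *Let $c>1/4$ and $c_0=1-1/(4c)$. For arbitrary $g,s,z\in R^n$, put*

$$d=-g+\left(z^{\mathrm T}g-c\|z\|^2s^{\mathrm T}g\right)s,\qquad p=-g^{\mathrm T}d.$$

*Then*

$$c_0\|g\|^2\le p\qquad\text{and}\qquad c_0\|d\|^2\le\left(1+\sqrt c\,\|s\|\,\|z\|\right)^2p. \tag{6}$$

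*Proof.* Let $w=g/\sqrt c-\sqrt c\,(s^{\mathrm T}g)z$. Then

$$d=-g+\sqrt c\,(z^{\mathrm T}w)\,s. \tag{7}$$

Take the inner product with $-g$ and substitute $\sqrt c\,(s^{\mathrm T}g)z=g/\sqrt c-w$. This gives

$$p=\|g\|^2-\frac{g^{\mathrm T}w}{\sqrt c}+\|w\|^2. \tag{8}$$

The right side equals $c_0\|g\|^2+\|w-g/(2\sqrt c)\|^2$, so $\|g\|\le\sqrt{p/c_0}$. It is symmetric in $g$ and $w$, so also $\|w\|\le\sqrt{p/c_0}$. Hence (7) yields $\|d\|\le(1+\sqrt c\,\|s\|\,\|z\|)\sqrt{p/c_0}$. □

## 3. Global Convergence

We work with the hypotheses of [7]. The third is used only in Subsection 3.1.

**H1:** $f_*=\inf_{R^n}f$ is finite, and $f$ is of class $C^1$ on a neighborhood $\mathcal N$ of $\mathcal L=\{x:f(x)\le f(x_1)\}$.

**H2:** For some $L>0$, $\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|$ for all $u,v\in\mathcal N$.

**H3:** For some $m>0$, $(\nabla f(u)-\nabla f(v))^{\mathrm T}(u-v)\ge m\|u-v\|^2$ for all $u,v\in\mathcal N$.

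Put $p_k=-g_k^{\mathrm T}d_k$. In this notation the Wolfe conditions, with $0<c_1<c_2<1$, read

$$f(x_k)-f(x_{k+1})\ge c_1\alpha_kp_k, \tag{9}$$

$$y_k^{\mathrm T}d_k\ge(1-c_2)p_k. \tag{10}$$

Two inequalities of the form (6) are enough for convergence.

**Lemma 3.1.** *Assume H1 and H2. Suppose that the iteration (1) does not stop, that its steps satisfy (9) and (10), and that for some constants $c_0,K>0$ and all $k$,*

$$c_0\|g_k\|^2\le p_k,\qquad c_0\|d_k\|^2\le Kp_k. \tag{11}$$

*Then*

$$\sum_{k\ge1}\|g_k\|^2\le\frac{LK\,(f(x_1)-f_*)}{c_1(1-c_2)c_0^2},\qquad\text{and hence}\qquad\lim_{k\to\infty}\|g_k\|=0. \tag{12}$$

*Proof.* Since $p_k>0$, condition (9) keeps the iterates in $\mathcal L$. By (10), H2 and (11),

$$(1-c_2)p_k\le y_k^{\mathrm T}d_k\le L\alpha_k\|d_k\|^2\le \frac{LK}{c_0}\,\alpha_kp_k.$$

Cancelling $p_k$ gives $\alpha_k\ge(1-c_2)c_0/(LK)$. So (9) and (11) imply

$$f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)c_0^2}{LK}\,\|g_k\|^2,$$

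and summation over $k$ proves (12). □

### 3.1. Uniformly convex functions

The next result contains Theorem 3.2 of [7].

**Theorem 3.2.** *Assume H1, H2 and H3. Let PDCGs be run with (3), with $|\sigma_k|\le\sigma_0$, and with steps satisfying (9) and (10). Then either $g_k=0$ for some $k>1$, or (12) holds with $c_0=1-1/(2a)$ and $K=(1+\sqrt{\sigma_0/m})^2$.*

*Proof.* We show by induction that $x_k\in\mathcal L$ and that (11) holds. This is clear for $k=1$. Suppose it is true for $k$, and $g_k\neq0$. Then $s_k\ne0$, and $x_{k+1}\in\mathcal L$ by (9), so H3 gives $s_k^{\mathrm T}y_k\ge m\|s_k\|^2>0$.

The direction (2) is that of Proposition 2.1 with

$$g=g_{k+1},\qquad s=s_k,\qquad z=\frac{y_k}{s_k^{\mathrm T}y_k},\qquad c=\frac{\sigma_ks_k^{\mathrm T}y_k}{\|y_k\|^2}\ge\frac a2.$$

Here $1-1/(4c)\ge1-1/(2a)$ and $c\|s\|^2\|z\|^2=\sigma_k\|s_k\|^2/(s_k^{\mathrm T}y_k)\le\sigma_0/m$. Thus (11) holds for $k+1$. If the iteration does not stop, Lemma 3.1 applies. □

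**Remark 3.3.** *Under H1–H3 and the Wolfe conditions, this covers PHZCG with parameter $c>1/4$. At each step of the induction, (3) holds with $a=2c$, and $0<\sigma_k\le cL^2/m$.*

### 3.2. Nonconvex functions

We come to the main theorem. Given the parameters $c>1/4$ and $\eta>0$ of RSPDCGs, set

$$c_0=1-\frac1{4c},\qquad \mu=\min\{1,\ (1-c_2)c_0\eta\},\qquad K=\left(1+\frac{\sqrt c\,L}{\mu}\right)^2. \tag{13}$$

**Theorem 3.4.** *Assume H1 and H2. Let RSPDCGs be run with $c>1/4$, $\eta>0$, and steps satisfying the Wolfe conditions (9) and (10). Then every denominator $\eta_k^s$ that occurs is positive, and either $g_k=0$ for some $k>1$, or $\lim_{k\to\infty}\|g_k\|=0$. In the second case, (12) holds with the constants (13).*

*Proof.* We show by induction that $x_k\in\mathcal L$ and that (11) holds. This is clear for $k=1$, because $d_1=-g_1$ and $c_0<1<K$.

Suppose it is true for $k$, and $g_k\ne0$. Then $p_k>0$, so $s_k\ne0$, and $x_{k+1}\in\mathcal L$ by (9). In the first branch of (4), the inequalities (10) and (11) give

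$$\eta_k^s=\alpha_ky_k^{\mathrm T}d_k\ge(1-c_2)c_0\,\alpha_k\|g_k\|^2\ge(1-c_2)c_0\eta\,\|s_k\|^2.$$

In the second branch, $\eta_k^s=\|s_k\|^2$. In both, therefore,

$$\eta_k^s\ge\mu\|s_k\|^2>0. \tag{14}$$

By H2 it follows that $\|s_k\|\,\|z_k\|\le L/\mu$. Proposition 2.1, applied to $g_{k+1},s_k,z_k$, now gives (11) for $k+1$. If the iteration does not stop, Lemma 3.1 completes the proof. □

## 4. Conclusions and Remarks

Apart from the usual Wolfe calculation, the convergence of RSPDCGs rests on the symmetric identity (8) and the denominator bound (14). We close with two remarks, both under the hypotheses of Theorem 3.4.

First, the bounded spectrum that gives the method its name follows from the same identity. The iteration matrix of (5) is

$$P_{k+1}=I-s_kz_k^{\mathrm T}+c\|z_k\|^2s_ks_k^{\mathrm T}.$$

The vector $g$ in Proposition 2.1 is arbitrary, so

$$c_0\|P_{k+1}g\|^2\le K\,g^{\mathrm T}P_{k+1}g\le K\|g\|\,\|P_{k+1}g\|\qquad\text{for all }g\in R^n.$$

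Hence every eigenvalue of $P_{k+1}^{\mathrm T}P_{k+1}$ is at most $(K/c_0)^2$.

Second, bypassing this matrix improves the dependence on $L$. An argument through $\|d_k\|\le C\|g_k\|$ and Zoutendijk's condition gives (12) with $C^2$ in place of $K$. The term-by-term estimate gives $C^2=(1+L/\mu+cL^2/\mu^2)^2$, and the eigenvalue bounds of [7] also grow like $L^4$, whereas $K$ grows like $L^2$. For fixed $c,\eta,c_1,c_2$ and large $L$, the coefficient of $f(x_1)-f_*$ in (12) is thus $O(L^3)$ instead of $O(L^5)$. We do not claim that this order is optimal.
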